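# A Short Proof of the Bi-Criterion Guarantee for Monotone Interacting Submodular Groupings

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the bi-criterion guarantee for the mixed robust/average grouping problem of Cotter et al. (2018), in a formulation that we reconstruct below. We assume that: (i) the block scores and cross-block interactions are non-negative, monotone and submodular; and (ii) a deterministic or randomized subroutine approximately maximizes such functions over the feasible groupings. The proof rests on reading the algorithm's acceptance test as the guarantee itself: the test says exactly that the components of the objective keep a large sum when any few of them are discarded. The bi-criterion bound and a bound on the mixed objective are two cases of this one inequality. The only other ingredients are the usual bisection invariant and two formulas for marginal gains.

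## 1. Introduction

A grouping of a finite set $V$ is a list of $m\ge2$ blocks $A_1,\dots,A_m\subseteq V$. Cotter et al. (2018) seek groupings whose blocks score well individually, under a function $f$, and in pairs, under interaction terms $F_{j,k}$. Like them, we encode a grouping as a subset $S$ of the expanded ground set $V^\times=V\times[m]$, with blocks $A_i=\mathrm{col}(S,i)=\{v:(v,i)\in S\}$. For weights $\lambda_1,\dots,\lambda_4\ge0$, the objective is

$$F^\times(S)=\lambda_1\min_i f(A_i)+\lambda_2\,a(S)+\lambda_3\min_{j<k}F_{j,k}(A_j,A_k)+\lambda_4\,b(S),\tag{1}$$

where $a(S)$ is the mean of the $m$ block scores and $b(S)$ is the mean of the $\binom m2$ interaction terms. We write $\mathrm{OPT}$ for its maximum over a nonempty family $\mathcal F^\times\subseteq2^{V^\times}$ of feasible groupings, such as an intersection of matroids.

The minima generally destroy submodularity. The main theorem of Cotter et al. nevertheless gives a bi-criterion guarantee when all the terms are monotone submodular. Our proof makes two simplifications:

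1. **No theory of set-to-set mappings is needed.** Cotter et al. obtain submodularity on $V^\times$ from a general composition lemma and a check of its hypotheses (their Lemmas 1 and 2). One formula for a marginal gain gives all that is needed of these, including monotonicity. A second formula handles truncation.
2. **One inequality gives every bound.** Rather than count the components that exceed a target value, we expand the acceptance test into linear inequalities, one for each set of discarded components. Each guarantee follows by choosing that set.

The algorithm and its bisection invariant are not ours. The gain is a modest one, in the economy of an argument that was already elementary.

**Scope:** We had the abstract of Cotter et al. and their supplement through Lemma 4, but not their main text or their proof of Theorem 1. Eq. (1), Algorithm 1 and the statement of the guarantee are reconstructed from that material, from memory, and from Wei et al. (2015). We therefore cannot offer a line-by-line comparison with their proof. To avoid losing strength, we allow any feasible family and any approximation ratio, prove the whole trade-off curve at once, and show that this curve cannot be improved under our hypotheses.

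Our notation is collected in Table 1, and all proofs are in Appendix A.

## 2. Related Work

**Saturation:** Replacing a minimum by an average of truncated functions, and bisecting on the truncation level, is the idea behind the SATURATE algorithm of Krause et al. (2008). Wei et al. (2015) applied it to partitioning. With a $1/2$-approximate subroutine and $0<\gamma<1/2$, their GreedSat gives at least $\lceil m(1/2-\gamma)\rceil$ blocks a $\gamma/(1/2+\gamma)$ fraction of the optimum, up to the search tolerance. Their GeneralGreedSat treats mixed robust/average objectives. Together with that of Cotter et al. (2018), who added interactions and matroid constraints, these are the analyses closest to ours.

**Standard tools:** The description of monotone submodular functions by their gains appears in Nemhauser et al. (1978), and closure under truncation is classical. Eq. (4) below is a finite form of the duality between truncated means and tail averages that underlies conditional value-at-risk (Rockafellar & Uryasev, 2000).

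## 3. Objective and Algorithm

Call a set function *admissible* if it is non-negative, monotone non-decreasing and submodular. We assume throughout that $f$ is admissible on $V$, and that each map $S\mapsto F_{j,k}(A_j,A_k)$ is admissible on $V^\times$.

**Lemma 1.** *The following are admissible:*

1. *$S\mapsto f\left(\bigcup_{i\in B}\mathrm{col}(S,i)\right)$, for admissible $f$ and any $B\subseteq[m]$.*
2. *$\min\{h,c\}$, for admissible $h$ and any constant $c\ge0$.*

Taking $B=\{i\}$ covers the block scores. Taking $B=\{j,k\}$ shows that the union interaction $f(A_j\cup A_k)$ meets our assumption.

Let $P$ be the set of triples $r=(i,j,k)\in[m]^3$ with $j<k$, and let $N=|P|$. Define the *components* and their truncated average by

$$h_r(S)=\lambda_1f(A_i)+\lambda_2\,a(S)+\lambda_3F_{j,k}(A_j,A_k)+\lambda_4\,b(S),\tag{2}$$

$$H_c(S)=\frac1N\sum_{r\in P}\min\{h_r(S),c\}.\tag{3}$$

Since $i$ and $(j,k)$ vary independently, $F^\times=\min_r h_r$. Non-negative combinations of admissible functions are admissible, so Lemma 1 shows that $H_c$ is admissible for every $c\ge0$.

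**The subroutine:** Fix $\alpha\in(0,1]$ and $\delta\in[0,1)$. Given an admissible $H$, CALLBACK returns a set $S\in\mathcal F^\times$. The call *succeeds* if $H(S)\ge\alpha\max_{\mathcal F^\times}H$. We assume that each call succeeds with probability at least $1-\delta$, conditionally on the earlier calls. The deterministic case is $\delta=0$.

**Algorithm 1.** The inputs are a bound $\eta\ge\mathrm{OPT}$ and a tolerance $\epsilon\in(0,\eta)$. By monotonicity, $F^\times(V^\times)$ is such a bound.

> 1. Set $c_{\min}=0$ and $c_{\max}=\eta$, and let $\hat S$ be any feasible set.
> 2. While $c_{\max}-c_{\min}>\epsilon$:
>    - Set $c=(c_{\min}+c_{\max})/2$ and $S=\mathrm{CALLBACK}(H_c)$.
>    - If $H_c(S)\ge\alpha c$, *accept*: set $c_{\min}=c$ and $\hat S=S$.
>    - Otherwise, set $c_{\max}=c$.
> 3. Return $\hat S$.

## 4. The Bi-Criterion Guarantee

Choosing the smaller term separately in each summand of Eq. (3) shows that

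$$N H_c(S)=\min_{J\subseteq P}\Big(|J|\,c+\sum_{r\notin J}h_r(S)\Big).\tag{4}$$

Thus $S$ is accepted at level $c$ exactly when, whichever set $J$ of components is discarded, the rest sum to at least $(\alpha N-|J|)c$. This is the first claim below, and the other two are cases of it.

**Theorem 1.** *Under the assumptions of Section 3, Algorithm 1 makes $T=\lceil\log_2(\eta/\epsilon)\rceil$ calls to CALLBACK and returns a feasible $\hat S$. With probability at least $(1-\delta)^T\ge1-T\delta$, all of the following hold:*

1. *For every $J\subseteq P$ with $|J|\le\alpha N$,*
$$\sum_{r\notin J}h_r(\hat S)\ge(\alpha N-|J|)(\mathrm{OPT}-\epsilon).\tag{5}$$
2. *For every $\theta\in[0,\alpha)$, more than $\theta N$ components satisfy*
$$h_r(\hat S)\ge\frac{\alpha-\theta}{1-\theta}(\mathrm{OPT}-\epsilon).\tag{6}$$
3. *For every $\rho\ge0$ with $\lambda_2\ge\rho(\lambda_1+\lambda_2)$ and $\lambda_4\ge\rho(\lambda_3+\lambda_4)$,*
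$$F^\times(\hat S)\ge\rho\alpha(\mathrm{OPT}-\epsilon).\tag{7}$$

Part 2 is the bi-criterion guarantee. For $\gamma\in(0,\alpha)$, it can be written in either of two ways:

- With $\theta=\alpha-\gamma$, at least $\lceil N(\alpha-\gamma)\rceil$ components reach $\frac{\gamma}{1-\alpha+\gamma}(\mathrm{OPT}-\epsilon)$. This is the form used by Wei et al. (2015).
- With $\theta=\frac{\alpha-\gamma}{1-\gamma}$, at least $\lceil N\frac{\alpha-\gamma}{1-\gamma}\rceil$ components reach $\gamma(\mathrm{OPT}-\epsilon)$.

The proofs of parts 1 and 2 never use the form of Eq. (2). They apply to any representation of an objective as a minimum of $N$ admissible functions.

### 4.1. Choices of Subroutine

**Deterministic:** On an intersection of $p$ matroids, the greedy algorithm returns a feasible set with at least $1/(p+1)$ of the maximum value of any admissible function (Fisher et al., 1978). With this CALLBACK, Theorem 1 holds with $\alpha=1/(p+1)$ and $\delta=0$. Given value and independence oracles, the number of operations is polynomial in $|V|$, $m$, $p$ and $T$.

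**Randomized:** A guarantee in expectation can be converted into a CALLBACK by repetition. This is Lemma 4 of Cotter et al. (2018). The proof of Theorem 1 does not use it, but for completeness we include their argument, phrased as Markov's inequality.

**Lemma 2.** *Let $\alpha_0,\beta,\delta\in(0,1)$. Suppose that, for every admissible $H$, an algorithm returns a feasible $S$ with $\mathbb E[H(S)]\ge\alpha_0\max_{\mathcal F^\times}H$. Then the best of $L=\big\lceil\ln\frac1\delta\big/\ln\frac{1-\alpha_0\beta}{1-\alpha_0}\big\rceil$ independent runs is a CALLBACK with parameters $\alpha=\alpha_0\beta$ and $\delta$.*

### 4.2. Tightness

The short proof gives nothing away in Eq. (6).

**Lemma 3.** *Let $\alpha,\epsilon\in(0,1)$, and let $\theta\in[0,\alpha)$ be a multiple of $1/m$. There is an instance with modular $f$, one matroid per block and $\mathrm{OPT}=1$, and a deterministic CALLBACK of ratio $\alpha$, for which exactly $\theta N$ components of the output exceed $(\alpha-\theta)/(1-\theta)$.*

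---

*Table 1.* Symbols used in the proofs.

| Symbol | Definition |
|---|---|
| $V^\times$, $\mathcal F^\times$ | The set $V\times[m]$ and its feasible subsets |
| $A_i=\mathrm{col}(S,i)$ | Block $i$ of the grouping encoded by $S$ |
| $a(S)$, $b(S)$ | Mean block score and mean interaction |
| $F^\times$, $\mathrm{OPT}$ | The objective of Eq. (1) and its feasible maximum |
| $h_r$, $P$, $N$ | The components, their index set and their number |
| $H_c$ | Mean of the components truncated at $c$ |
| $\alpha$, $\delta$ | Ratio and per-call failure probability of CALLBACK |
| $\eta$, $\epsilon$, $T$ | Initial upper bound, tolerance and number of calls |

## A. Proofs

**Lemma 1.** *If $f$ and $h$ are admissible, $B\subseteq[m]$ and $c\ge0$, then $S\mapsto f\left(\bigcup_{i\in B}\mathrm{col}(S,i)\right)$ and $\min\{h,c\}$ are admissible.*

*Proof.* Write $g(e\mid S)=g(S\cup\{e\})-g(S)$, allowing $e\in S$. A function $g$ is monotone and submodular exactly when $g(e\mid S)\ge g(e\mid S')$ for all $e$ and all $S\subseteq S'$. Indeed, the case $e\notin S'$ is submodularity, and the case $e\in S'$ is monotonicity.

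Both functions in the lemma are non-negative, and their gains at $e=(v,j)$ are, respectively,

$$\mathbf 1_{j\in B}\cdot f\Big(v\;\Big|\;\bigcup_{i\in B}\mathrm{col}(S,i)\Big)\qquad\text{and}\qquad\min\big\{h(e\mid S),\ \max\{c-h(S),0\}\big\}.$$

Neither increases as $S$ grows. □

**Theorem 1.** *Under the assumptions of Section 3, Algorithm 1 makes $T=\lceil\log_2(\eta/\epsilon)\rceil$ calls and returns a feasible $\hat S$. With probability at least $(1-\delta)^T$, it satisfies parts 1–3 as stated in Section 4.*

*Proof.* Each call halves the search interval, so there are $T$ calls, and $\hat S$ is always feasible. Every $H_c$ is admissible, so all the calls succeed with probability at least $(1-\delta)^T$. Suppose that they do.

If $c\le\mathrm{OPT}$, then $H_c$ equals $c$ at an optimal grouping, so the call at level $c$ is accepted. Hence $c_{\max}$ never falls below $\mathrm{OPT}$, and the final value $\hat c$ of $c_{\min}$ is at least $\mathrm{OPT}-\epsilon$. The set $\hat S$ passes the acceptance test at level $\hat c$ (trivially so if $\hat c=0$). Therefore, for every $J\subseteq P$,

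$$\alpha N\hat c\;\le\;\sum_{r\in P}\min\{h_r(\hat S),\hat c\}\;\le\;|J|\,\hat c+\sum_{r\notin J}h_r(\hat S).\tag{8}$$

Part 1 follows by subtracting $|J|\hat c$.

For part 2, let $J$ index the $\lfloor\theta N\rfloor$ largest components. The next largest is at least the mean of those outside $J$. By Eq. (8), that mean is at least $\frac{\alpha N-|J|}{N-|J|}\hat c\ge\frac{\alpha-\theta}{1-\theta}\hat c$, using $|J|\le\theta N$ and $\alpha\le1$.

For part 3, take $J=\emptyset$:

$$F^\times(\hat S)\ge\rho\big[(\lambda_1+\lambda_2)a(\hat S)+(\lambda_3+\lambda_4)b(\hat S)\big]=\frac\rho N\sum_{r\in P}h_r(\hat S)\ge\rho\alpha\hat c.\qquad\square$$

This completes the proof of the main result. The two remaining proofs concern only Sections 4.1 and 4.2.

**Lemma 2.** *For $\alpha_0,\beta,\delta\in(0,1)$, the best of $L=\big\lceil\ln\frac1\delta\big/\ln\frac{1-\alpha_0\beta}{1-\alpha_0}\big\rceil$ independent runs of an algorithm with feasible output and expected ratio $\alpha_0$ is a CALLBACK with parameters $\alpha_0\beta$ and $\delta$.*

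*Proof.* Let $H^*=\max_{\mathcal F^\times}H$. If $H^*=0$, every run succeeds. Otherwise, $1-H(S)/H^*$ is non-negative with mean at most $1-\alpha_0$. By Markov's inequality, it exceeds $1-\alpha_0\beta$ with probability at most $q=\frac{1-\alpha_0}{1-\alpha_0\beta}$. All $L$ runs therefore fail with probability at most $q^L\le\delta$. □

**Lemma 3.** *For $\alpha,\epsilon\in(0,1)$ and $\theta\in[0,\alpha)$ a multiple of $1/m$, there is a modular, matroid-constrained instance with $\mathrm{OPT}=1$, and a deterministic CALLBACK of ratio $\alpha$, for which exactly $\theta N$ components of the output exceed $y=(\alpha-\theta)/(1-\theta)$.*

*Proof.* Take $\lambda_1=1$ and the other weights zero. Let $V=\{u_i,w_i:i\in[m]\}$, and allow block $i$ to be $\emptyset$, $\{u_i\}$ or $\{w_i\}$. Let $f$ be modular, with $f(w_i)=1$ for all $i$, $f(u_i)=1$ for $i\le\theta m$, and $f(u_i)=y<1$ otherwise. Then $\mathrm{OPT}=1$, and the values $f(u_i)$ have mean $\alpha$.

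Put $S_0=\{(u_i,i):i\in[m]\}$. Since $\min\{x,c\}\ge x\min\{1,c\}$ for $x\in[0,1]$,

$$H_c(S_0)\ge\alpha\min\{1,c\}=\alpha\max_{\mathcal F^\times}H_c.$$

CALLBACK may therefore return $S_0$ on every $H_c$, and an exact maximizer on any other input. Some call is accepted, because $\hat c\ge1-\epsilon>0$, so $\hat S=S_0$. Exactly $\theta N$ of its components equal $1$, and the rest equal $y$. □
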